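# WEAK SPARSE RELATIONS CAN GAIN A SQUARE ROOT: THE EXTREMAL EXPONENT FOR DEGREE-BALANCED JOINT BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much a sparse item graph and a sparse item–feature relation can help each other in community detection. For binary symmetric labels their signal strengths add, so combining them lowers the required degree by at most a constant factor. We allow arbitrary fixed finite label sets with known, degree-balanced kernels. Suppose that weak recovery is impossible from the graph alone at degree $K_A\ge1$ and from the features alone at degree $K_F\ge1$. We prove that it remains impossible from both at degrees $cK_A^{1/2-\varepsilon}$ and $cK_F^{1/2-\varepsilon}$, where $c$ depends only on $\varepsilon$ and the aspect ratio. The exponent $1/2$ is optimal. We construct models in which information-theoretic recovery is possible when one relation has degree of order $\sqrt{K_A}$ or $\sqrt{K_F}$, respectively, and the other has any prescribed positive degree. The converse uses the Zhang–Yeung copy argument to prove a Cauchy–Schwarz-type inequality for mutual information, with constants independent of the alphabets.

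## 1 INTRODUCTION

Community detection infers latent labels from sparse pairwise observations. The joint stochastic block model (JSBM) of Zhou et al. (2020) has two sources of observations: a graph $A$ on $n$ items, and a bipartite graph $F$ between the items and $m$ features, with $m/n\to\gamma\in(0,\infty)$. Anonymous (2027) solved its binary symmetric case. With mean item degrees $d_A,d_F$ and edge correlations $s_A,s_F$, weak recovery is possible exactly when $d_As_A^2+d_F^2s_F^4/\gamma>1$. That paper leaves the extension beyond two communities open.

One consequence of its theorem can be stated without the edge correlations. If $A$ alone is insufficient at degree $K_A$ and $F$ alone is insufficient at degree $K_F$, then joint recovery requires

$$\frac{d_A}{K_A}+\Big(\frac{d_F}{K_F}\Big)^2>1. \tag{1}$$

This suggests a test of how far the addition law extends: *what does the weakness of two separate relations imply about their combination when the labels are arbitrary?* It is not evident that it implies anything once the combined graph percolates.

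We determine the answer at the level of exponents. Item labels $\sigma_i$ and feature labels $\tau_\mu$ are independent, with fully supported laws $\pi$ and $\nu$ on finite sets. Given the labels, edges are independent, and for large $n$

$$\mathbb P(A_{ij}=1\mid\sigma)=\frac{d_A}{n}W_A(\sigma_i,\sigma_j),\qquad \mathbb P(F_{i\mu}=1\mid\sigma,\tau)=\frac{d_F}{m}W_F(\sigma_i,\tau_\mu). \tag{2}$$

The kernels are nonnegative and $W_A$ is symmetric. Both are *balanced*: averaging over either argument gives one. A *model* is a tuple $(\pi,\nu,W_A,W_F)$. It is known to the estimator and fixed as $n\to\infty$.

Consider all models in which each relation alone is insufficient at degree $K$. Let $J(K)$ be the infimum of the $d$ for which one of them permits weak recovery at $d_A=d_F=d$. Within the binary symmetric family, (1) forces $d>0.618K$. For general labels we prove

$$\boxed{J(K)=K^{1/2+o(1)}\qquad(K\to\infty).}$$

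**Key mechanism.** Knowing $r$ rows and $r$ columns of a matrix gives $r^2$ consistency checks. In our construction, one relation multiplies the number of known rows and the other turns rows into columns. The converse shows that the information shared by independent observations obeys a nearly quadratic bound, so no other mechanism has a better exponent.

**Contributions.**

1. **A converse for every finite label set.** Combining two balanced relations saves at most a square root in degree, up to a subpolynomial factor.
2. **A matching construction.** The square root is attained, even when the second relation is arbitrarily weak and arbitrarily sparse.
3. **An alphabet-free information inequality.** We define a norm on observations that grows at most linearly under repetition and contracts across sufficiently weak edges (Lemmas 7 and 8).

## 2 THE SQUARE-ROOT LAW AND ITS GEOMETRY

For a possibly randomized estimator $\hat\sigma(A,F)\in[-1,1]^n$, put

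$$\mathrm{ov}(\hat\sigma,\sigma)=\sum_a\Big|\frac1n\sum_i\hat\sigma_i\big(\mathbf 1\{\sigma_i=a\}-\pi_a\big)\Big|.$$

For uniform signs this equals $n^{-1}|\langle\hat\sigma,\sigma\rangle|$. Weak recovery is possible if some estimator has $\liminf_n\mathbb E\,\mathrm{ov}>0$. A model is *$(K_A,K_F)$-weak* if weak recovery is impossible at both $(d_A,d_F)=(K_A,0)$ and $(0,K_F)$. Write $\bar\gamma=\max\{\gamma,1/\gamma\}$.

**Theorem 1** (Square-root law). *Let $K_A,K_F\ge1$ and $d_A,d_F>0$. Models are finite and balanced, as in* (2).

1. *Let $0<\varepsilon\le1/2$ and $c_\varepsilon=\exp(-C/\varepsilon^2)$, where $C$ is a sufficiently large absolute constant. Suppose that*
$$d_A\le c_\varepsilon\bar\gamma^{-1}K_A^{1/2-\varepsilon}\quad\text{and}\quad d_F\le c_\varepsilon\bar\gamma^{-1}K_F^{1/2-\varepsilon}.$$
*Then in every $(K_A,K_F)$-weak model, all estimators satisfy $\mathbb E\,\mathrm{ov}\to0$ at $(d_A,d_F)$.*

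2. *Suppose that*
$$d_A\ge450\,\bar\gamma^{3/2}\sqrt{K_A}\quad\text{or}\quad d_F\ge450\,\bar\gamma^{3/2}\sqrt{K_F}.$$
*Then some $(K_A,K_F)$-weak model with uniform priors permits weak recovery at $(d_A,d_F)$.*

**Equal thresholds.** For fixed $\gamma$ and large $K$, taking $\varepsilon=(\log K)^{-1/3}$ gives

$$\sqrt K\,e^{-O((\log K)^{2/3})}\le J(K)\le O(\sqrt K).$$

**A rectangular region.** In the binary model, the two degrees trade off along the boundary in (1). The region of non-recovery common to all weak models is, at the level of exponents, a rectangle with sides $\sqrt{K_A}$ and $\sqrt{K_F}$. Making one relation sparser gives no additional room to the other.

**Label sets and complexity.** The model in part 2 depends on all the stated parameters, and its label set is very large. Its recovery guarantee is information-theoretic. We do not claim an efficient algorithm.

## 3 RELATED WORK

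**Combining relations.** Sharp thresholds for two communities are known for Gaussian covariates (Lu & Sen, 2023), contextual multilayer networks (Gong et al., 2026), and the JSBM (Anonymous, 2027). Cohen-Addad et al. (2024) study multiple views of a many-community partition. These works treat specified families of kernels. We know of no earlier determination of the extremal exponent over all kernels.

**General block models.** Banks et al. (2016) and Chin et al. (2025) bound information-theoretic thresholds with many communities. Mossel et al. (2025) connect non-recovery to trivial replica overlaps and contiguity. Our Lemma 2 is an elementary two-type form of that connection. Lemma 6 is related to first-moment bounds and to the entropy inequalities of Backhausz & Szegedy (2018).

**Information on trees.** Information percolation and strong data processing give converses by contracting information across an edge (Polyanskiy & Wu, 2018; Gu & Polyanskiy, 2020). Weakness of a relation does not make that contraction coefficient small, as Section 5 explains. Finite-field channels appear in the tree examples of Mossel & Peres (2003). The row–column identity in our construction is familiar from key distribution (Blom, 1985).

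**Information inequalities.** Our norm summarizes the information bottleneck curve (Tishby et al., 1999), whose two-sided version is studied by Dikshtein et al. (2022). Lemma 9 is the copy argument of Zhang & Yeung (1998); see also Makarychev et al. (2002). Matveev & Romashchenko (2025) use such arguments to extract approximate common information. The new step here is an extremal argument over the number of repeated observations.

## 4 FROM LOCAL AMPLIFICATION TO GLOBAL RECOVERY

We first state the two criteria used throughout the paper and then prove Theorem 1(2).

### 4.1 An entropy budget and a tree criterion

Let $G=(A,F)$. For a potential edge $e$, let $G_e$ be its indicator and let $\rho_e\in\{d_A/n,d_F/m\}$ be its mean. The next two lemmas allow either degree to be zero. They are proved in Appendix B.

**Lemma 2** (Entropy budget). *Suppose weak recovery is impossible. Along a subsequence of $n$, uniformly over partitions $\mathcal E_1\sqcup\mathcal E_2$ of the potential edges and over discrete random variables $S$,*

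$$\sum_{e\in\mathcal E_2}I(G_e;G_{\mathcal E_1},S)\le I(S;G_{\mathcal E_2}\mid G_{\mathcal E_1})+o(n). \tag{3}$$

The *broadcast tree* is the local limit of $G$. An item has $\mathrm{Pois}(d_A)$ item children and $\mathrm{Pois}(d_F)$ feature children. A feature has $\mathrm{Pois}(d_F/\gamma)$ item children. The root label follows its prior. Given a parent label $x$, a child label has density $W(x,\cdot)$ relative to its prior, where $W$ is the kernel of that edge. Let $Z_r$ consist of the typed tree to depth $r$ and the labels at depth $r$.

**Lemma 3** (Tree criterion). *If $I(\sigma_o;Z_r)\to0$ for an item root $o$, then all estimators satisfy $\mathbb E\,\mathrm{ov}\to0$.*

### 4.2 The cascade and the link

Choose a relation whose parameters $(d,K)$ satisfy $d\ge450\bar\gamma^{3/2}\sqrt K$, and call it the *cascade*. Call the other relation the *link*, with parameters $(d',K')$. Set

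$$h=\lceil\bar\gamma K\rceil,\qquad N=96h,\qquad k=\lceil\sqrt{2N}\,\rceil,\qquad \eta=\frac1{2\bar\gamma K'}.$$

Since $k\le2\sqrt N\le28\sqrt{\bar\gamma K}$, we have

$$2\le k\le N,\qquad k^2\ge2N,\qquad d/\bar\gamma\ge16k. \tag{4}$$

The remaining parameters are an integer $L\ge1$, a prime $q\ge N^{Lh}$, and an integer $D\ge1$.

**Labels.** Every item and feature has a uniform label $x=(x_0,\dots,x_L)$. Here $x_l$ is an $N^l\times N^L$ matrix with entries in the vector space $\mathbb F_q^D$. Matrices over $\mathbb F_q$ act on $x_l$ from either side. All kernels below are normalized to have mean one.

**Cascade kernel.** Let $g=(g_1,\dots,g_L)$, where the $g_l$ are independent uniform $N^{l-1}\times N^l$ matrices over $\mathbb F_q$ of full row rank. Define

$$W_g(x,y)\propto\mathbf 1\{y_{l-1}=g_lx_l\text{ for }1\le l\le L\},\qquad W_{\rm cas}(x,y)=\tfrac12\mathbb E_g\big[W_g(x,y)+W_g(y,x)\big].$$

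Each $W_g$ is balanced because every $g_l$ is surjective. In $W_g(x,y)$, we call the endpoint labeled $x$ *upper* and the other endpoint *lower*.

**Link kernel.** Define

$$W_=\propto\mathbf 1\{x_L=y_L\},\qquad W_\top\propto\mathbf 1\{x_L=y_L^\top\},\qquad W_{\rm link}=1-\eta+\tfrac\eta2(W_=+W_\top).$$

Both $W_{\rm cas}$ and $W_{\rm link}$ are symmetric mixtures of balanced kernels. We can therefore generate each edge together with a hidden *mark* naming its mixture component. The set $\Omega$ of marks does not depend on $D$. On the broadcast tree, the marks are independent given the typed tree, and the marked tree is independent of the root label.

**Lemma 4** (Separate weakness). *For every choice of $L,q,D$ as above, this model is $(K_A,K_F)$-weak.*

The link alone is too diluted to percolate. In the cascade alone, known rows move upward through the levels but rarely move back down. Appendix D.1 gives the proof.

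### 4.3 Counting consistency checks

If the link is $A$, let $\mathcal E_2$ be all item pairs. If the link is $F$, let $\mathcal E_2$ be the pairs $i\mu$ with $i>n/2$. In both cases $\sum_{e\in\mathcal E_2}\rho_e=(d'/2+o(1))n$. Let $S$ contain the bottom matrix $x_0$ of every vertex and the marks of the edges present in $\mathcal E_1$.

Revealing $x_0$ costs $N^L$ entries per vertex. The cascade then often determines $k^L$ independent combinations of the rows of $x_L$. A transposing link between two such vertices must pass $k^{2L}\ge2^LN^L$ checks. Appendix D.2 turns this count into the following bound.

**Lemma 5** (Information in a link). *There is $\beta>0$, independent of $L,q,D$, such that uniformly over $e\in\mathcal E_2$,*

$$I(G_e;G_{\mathcal E_1},S)\ge\rho_e\Big(\tfrac\eta2\beta^2k^{2L}D\log q-\log2-o(1)\Big).$$

*Proof of Theorem 1(2).* The model is weak by Lemma 4. Suppose that recovery is impossible at $(d_A,d_F)$. We have

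$$H(S\mid G_{\mathcal E_1})\le(n+m)N^LD\log q+n(d_A+d_F)\log|\Omega|.$$

Lemmas 2 and 5 then give

$$\Big(\frac{d'\eta\beta^2}{4}\,2^L-1-\gamma\Big)N^LD\log q\le\frac{d'}2\log2+(d_A+d_F)\log|\Omega|.$$

Choose $L$ so that the bracket is positive, and then fix $q$. The right side does not depend on $D$, so the inequality fails for large $D$. For that model, weak recovery is possible. ∎

## 5 NON-RECOVERY FOR EVERY LABEL SET

An *observation* of a finite random variable $X$ is the output of a channel from $X$ to a countable set. Distinct observations are conditionally independent given $X$ unless stated otherwise.

**What weakness implies.** Let $(X,Y)$ be the endpoint labels of an edge. Their law has density $W_A$ or $W_F$ relative to the product of the priors.

**Lemma 6** (Two-sided contraction). *In a $(K_A,K_F)$-weak model, every Markov chain $U-X-Y-V$ satisfies*

$$I(U;V)\le\kappa\,\big(I(U;X)+I(V;Y)\big), \tag{5}$$

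*with $\kappa=\kappa_A:=2/K_A$ for an item edge and $\kappa=\kappa_F:=\max\{1,\gamma\}/K_F$ for an item–feature edge.*

*Proof.* Apply Lemma 2 at $(K_A,0)$ with $\mathcal E_1=\varnothing$. Let $S$ consist of outputs $U_i,V_i$ of both channels at every item. Then $I(S;G)\le I(S;\sigma)\le n(I(U;X)+I(V;Y))$. Also

$$I(G_{ij};S)\ge\rho_{ij}\,\mathrm{KL}\big(P_{U_iV_j\mid G_{ij}=1}\,\|\,P_{U_iV_j}\big)=\rho_{ij}I(U;V).$$

Summing over pairs proves the first case. At $(0,K_F)$, apply the first channel to items and the second to features. The same argument gives $K_FI(U;V)\le I(U;X)+\gamma I(V;Y)$. ∎

A bound $I(V;X)\le O(\kappa)I(V;Y)$ would give the usual tree contraction, but it is false. On a cascade edge, take $V=y_0$. With probability $1/2$ this matrix is determined by $X$ and the mark, so $I(V;X)\ge\frac12I(V;Y)-\log|\Omega|$. The last term is negligible for large $D$, whatever the value of $K$. We therefore need a different measure of information.

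**A norm on observations.** Put $p=1-\varepsilon$, $\theta=p/(1+p)$, and $c(U)=I(U;X)$. Define

$$\|M\|=\|M\|_X=\sup_{U:\,c(U)>0}\frac{I(U;M)}{c(U)^\theta},$$

with value zero if $X$ is constant. This norm discounts information that can be reached only through an observation $U$ of large cost $c(U)$. Data processing and the choice $U=X$ give

$$\|M\|\le H(X)^{1-\theta},\qquad I(X;M)\le H(X)^\theta\|M\|. \tag{6}$$

A *tagged mixture* draws an index $j$ with probability $w_j$, independently of $X$, and outputs $(j,M_j)$. Its norm is at most $\sum_jw_j\|M_j\|$. Write $M^t$ for a block of $t$ fresh copies of $M$.

**Lemma 7** (Redundancy of repeated observations). *There is $C_0$, depending only on $\varepsilon$, with $2\le C_0\le\exp(O(\varepsilon^{-2}))$, such that for all $X,M,U$ and all integers $t\ge0$,*

$$I(M;U,M^t)\le2\|M\|\,c(U)^\theta+C_0\|M\|^{1+p}t^p. \tag{7}$$

**Lemma 8** (Rules for the norm).

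1. *$\|M^t\|\le2C_0t\|M\|$.*
2. *Any two observations $B,Z$ of $X$ satisfy $I(B;Z)\le16C_0\|B\|^p\|Z\|$.*
3. *If $(X,Y)$ satisfies* (5) *and $X-Y-Z$ is Markov, then $\|Z\|_X\le32C_0\kappa^{\theta p}\|Z\|_Y$.*

Appendix C proves both lemmas. Rule 2 is the Cauchy–Schwarz-type inequality. It produces the exponent $\theta p=p^2/(1+p)\ge1/2-\varepsilon$ in rule 3.

*Proof of Theorem 1(1).* Let $z_r^I,z_r^F$ be the norms of $Z_r$ for an item root and a feature root. The observation $Z_{r+1}$ is a tagged mixture of blocks $M^t$. Here $t$ is the Poisson number of children, and $M$ records the type and the depth-$r$ observation of one child. Rules 1 and 3 give

$$z^I_{r+1}\le64C_0^2\big(d_A\kappa_A^{\theta p}z_r^I+d_F\kappa_F^{\theta p}z_r^F\big),\qquad z^F_{r+1}\le64C_0^2\,\frac{d_F}\gamma\,\kappa_F^{\theta p}z_r^I.$$

Now $\kappa_A^{\theta p}\le2K_A^{\varepsilon-1/2}$ and $\kappa_F^{\theta p}\le\max\{1,\gamma\}K_F^{\varepsilon-1/2}$. Choose $C$ so that $c_\varepsilon\le(512C_0^2)^{-1}$ for all $\varepsilon\in(0,1/2]$. Each of the three coefficients is then at most $1/4$, so $\max\{z_r^I,z_r^F\}$ at least halves at each step. Equation (6) and Lemma 3 finish the proof. ∎

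## 6 CONCLUSION

For balanced models with arbitrary finite labels, the linear scale in the binary converse (1) must be replaced by a square-root scale, and no smaller exponent occurs. We leave open whether $J(K)=\Theta(\sqrt K)$, how many labels the extremal gain requires, and whether an efficient algorithm can realize it.

## A NOTATION

Logarithms are natural, and $\xi=(\sigma,\tau)$. We write $W_e$ for the kernel evaluated at the endpoint labels of $e$. Limits in $n$ are taken with the model fixed.

**Roadmap.** Appendix B proves Lemmas 2 and 3. Appendix C proves Lemmas 7 and 8. Appendix D proves Lemmas 4 and 5.

**Background.** We use standard local convergence for sparse graphs with finitely many types (Bollobás et al., 2007). For a fixed radius, the labeled neighborhoods of finitely many fixed vertices converge in total variation to independent broadcast trees of that depth. The same exploration argument applies with finitely many edge marks.

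## B ENTROPY AND TREE CRITERIA

### B.1 Proof of Lemma 2

Pass to a subsequence on which the optimal expected overlap tends to zero. Let $\xi'$ be a posterior sample given $G$. For a $\pi$-centered function $f$ with $|f|\le1$, put $R_f=n^{-1}\sum_if(\sigma_i)f(\sigma_i')$. The estimator $\hat\sigma_i=f(\sigma_i')$ has overlap at least $|R_f|$. Hence $\mathbb E|R_f|\to0$.

Let $g$ be a function of item labels or of feature labels, and define $R_g$ by the corresponding average. For a vertex $v$ of that type other than item $1$, exchangeability gives

$$\mathbb E\big(\mathbb E[f(\sigma_1)g(\xi_v)\mid G]\big)^2=\mathbb E[R_fR_g]+O(1/n)\to0.$$

Write $W(x,y)-1=\sum_b(W(x,b)-1)\mathbf 1\{y=b\}$. Each first factor is centered, by balance. Therefore $\mathbb E(\mathbb E[W_e\mid G]-1)^2\to0$, uniformly in $e$. By Jensen's inequality, the same holds when we condition only on the other edges $G_{-e}$.

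Since $\mathbb P(G_e=1\mid G_{-e})=\rho_e\mathbb E[W_e\mid G_{-e}]$, bounding relative entropy by $\chi^2$ gives

$$I(G_e;G_{-e})\le\frac{\rho_e}{1-\rho_e}\,\mathbb E\big(\mathbb E[W_e\mid G_{-e}]-1\big)^2=o(1/n).$$

The chain rule yields $H(G)\ge\sum_eH(G_e)-o(n)$. Subtracting $H(G_{\mathcal E_1})\le\sum_{e\in\mathcal E_1}H(G_e)$ gives

$$\sum_{e\in\mathcal E_2}H(G_e)\le H(G_{\mathcal E_2}\mid G_{\mathcal E_1})+o(n).$$

Finally, $\sum_{e\in\mathcal E_2}H(G_e\mid G_{\mathcal E_1},S)\ge H(G_{\mathcal E_2}\mid G_{\mathcal E_1},S)$. The difference of these inequalities is (3). ∎

### B.2 Proof of Lemma 3

We follow the boundary-revealing argument of Mossel et al. (2015), which Anonymous (2027) also uses. Fix $r\ge1$. Let $B$ be the radius-$r$ ball around item $1$, and let $T$ be its vertices at distance less than $r$. The size of $B$ is tight.

Given $G$ and $\xi_{T^c}$, the probability of an assignment $z$ on $T$ is proportional to the product of its prior, its edge weights, and its nonedge weights. The logarithm of the last factor is

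$$-\sum_{v\in T}\sum_{w\notin B}\rho_{vw}W(z_v,\xi_w)+O(|B|^2/n),$$

where the sum runs over potential edges. By balance and the law of large numbers, each inner sum converges in probability to the mean degree of the type of $v$, uniformly in $z_v$. The nonedge factor is thus asymptotically constant in $z$.

Local convergence now gives, for centered $f$ with $|f|\le1$,

$$\mathbb E\big|\mathbb E[f(\sigma_1)\mid G,\xi_{T^c}]\big|\to\mathbb E\big|\mathbb E[f(\sigma_o)\mid Z_r]\big|.$$

The right side tends to zero as $r\to\infty$, by Pinsker's inequality. Since $\mathbb P(2\in T)\to0$ for fixed $r$, it follows that $\mathbb E|\mathbb E[f(\sigma_1)f(\sigma_2)\mid G]|\to0$. Every estimator then satisfies

$$\mathbb E\Big(\frac1n\sum_i\hat\sigma_if(\sigma_i)\Big)^2\le\frac1n+\mathbb E\big|\mathbb E[f(\sigma_1)f(\sigma_2)\mid G]\big|\to0.$$

Apply this to $f=\mathbf 1\{\cdot=a\}-\pi_a$ for each label $a$. ∎

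## C REPEATED OBSERVATIONS AND EDGE CONTRACTION

In our applications, every mutual information below is at most $H(X)$, so all subtractions are valid.

### C.1 The copy inequality

**Lemma 9** (Zhang–Yeung copy argument). *Let $O=(O_1,O_2)$. Draw $\tilde Z$ from the conditional law of $Z$ given $O$, independently of $V$ given $O$. When the informations involved are finite,*

$$I(\tilde Z;V)\ge I(O_1;V)-I(O_1;V\mid O_2)-I(O_1;O_2\mid Z).$$

*Proof.* The Markov chain $\tilde Z-O-V$ gives $I(\tilde Z;V)=I(\tilde Z;O)-I(\tilde Z;O\mid V)$. By the chain rule and the same Markov property,

$$\begin{aligned}I(\tilde Z;O\mid V)&\le I(O_1;O_2\mid V)+I(\tilde Z;O_1\mid O_2,V)+I(\tilde Z;O_2\mid O_1,V)\\&\le I(O_1;O_2\mid V)+I(\tilde Z;O_1\mid O_2)+I(\tilde Z;O_2\mid O_1).\end{aligned}$$

The pairs $(\tilde Z,O)$ and $(Z,O)$ have the same law. Hence

$$\begin{aligned}I(\tilde Z;V)&\ge I(Z;O_1)-I(Z;O_1\mid O_2)-I(O_1;O_2\mid V)\\&=I(O_1;O_2)-I(O_1;O_2\mid Z)-I(O_1;O_2\mid V).\end{aligned}$$

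Finally, $I(O_1;O_2)-I(O_1;O_2\mid V)=I(O_1;V)-I(O_1;V\mid O_2)$. ∎

### C.2 Proof of Lemma 7

The idea is to replace $t$ copies of $M$ by $t/16$ copies and a slightly more costly $U$. If $\|M\|=0$, then $M$ is independent of $X$ and the claim is immediate. Assume otherwise and put $b=\|M\|^{1+p}$.

The function $\psi_U(t)=I(M;U,M^t)$ is nondecreasing. For disjoint blocks of copies, the chain rule gives

$$I(M^a;M^{a'}\mid U,M^R)=\sum_{j=0}^{a-1}\big[\psi_U(R+a'+j)-\psi_U(R+j)\big]. \tag{8}$$

For $\lambda>0$, define

$$\Gamma(t,\lambda)=\sup_U\{\psi_U(t)-\lambda c(U)\},\qquad \Delta=\sup_{t\ge1,\ \lambda>0}\frac{\Gamma(t,\lambda)-\Gamma(0,\lambda)}{t^p}.$$

Both lie in $[0,H(X)]$. If $\|M\|c^\theta>\lambda c$, then $c^\theta<(\|M\|/\lambda)^p$. Therefore

$$\Gamma(0,\lambda)\le b\lambda^{-p}. \tag{9}$$

Set

$$\ell_1=\lceil48^{1/\varepsilon}\rceil,\qquad \ell_2=\lceil(768\ell_1)^{1/\varepsilon}\rceil,\qquad Q=16\ell_1^2\ell_2.$$

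We show that $\Delta\le46Qb$. Assume $\Delta>0$, fix $t\ge1$ and $\lambda>0$, and write $E=\Delta t^p$.

**A nearly optimal observation.** Choose $U$ with

$$\psi_U(t)-\lambda c(U)\ge\max\{0,\ \Gamma(t,\lambda)-E/16\}. \tag{10}$$

Since $\Gamma(t,\lambda)\ge\Gamma(0,\lambda)$, every integer $\ell\ge1$ satisfies

$$\psi_U(\ell t)-\psi_U(t)\le\Gamma(\ell t,\lambda)-\Gamma(t,\lambda)+E/16\le2\ell^pE. \tag{11}$$

Also $\lambda c(U)\le\psi_U(t)$, so by (9)

$$\psi_U(t)\le2\Gamma(t,\lambda/2)\le2E+4b\lambda^{-p}. \tag{12}$$

**Two block sizes.** Let $s=\lfloor t/16\rfloor$ and $v=s+1$, so that $t/16<v\le t$. By (8), the sum of $I(M^v;M^t\mid U,M^R)$ over $R\in\{t,2t,\dots,\ell_1t\}$ telescopes. By (11), this sum is at most

$$v\,[\psi_U(3\ell_1t)-\psi_U(t)]\le6v\ell_1^pE.$$

Some such $R$ therefore satisfies

$$I(M^v;M^t\mid U,M^R)\le6v\ell_1^{-\varepsilon}E\le vE/8. \tag{13}$$

Likewise, the sum of $I(M^t;M^R\mid U,M^{R'})$ over $R'\in\{R,2R,\dots,\ell_2R\}$ is at most

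$$t\,[\psi_U(3\ell_1\ell_2t)-\psi_U(t)]\le96v\ell_1\ell_2^pE.$$

Some such $R'$ satisfies

$$I(M^t;M^R\mid U,M^{R'})\le vE/8. \tag{14}$$

**Reducing the number of copies.** Take disjoint blocks $O_1=M^t$, $O_2=M^R$, $Z=M^{R'}$, and $V=M^v$. Draw $\tilde Z$ from the law of $Z$ given $(U,O_1,O_2)$, using fresh randomness. Then $U'=(U,\tilde Z)$ is an observation of $X$ that is conditionally independent of $V$ given $X$.

Apply Lemma 9 conditionally on $U$. With (13) and (14), it gives

$$I(\tilde Z;V\mid U)\ge I(O_1;V\mid U)-vE/4.$$

By the chain rule, the two informations equal $\sum_{j<v}[\psi_{U'}(j)-\psi_U(j)]$ and $\sum_{j<v}[\psi_U(t+j)-\psi_U(j)]$, respectively. Cancel the common terms and use monotonicity to obtain

$$\psi_{U'}(s)\ge\psi_U(t)-E/4. \tag{15}$$

Data processing, followed by (8), (11), and (12), bounds the additional cost:

$$\begin{aligned}c(U')-c(U)&=I(\tilde Z;X\mid U)\le I(Z;O_1,O_2\mid U)\\&\le2\ell_1t\,\psi_U(3\ell_1\ell_2t)\le Qt\,(E+b\lambda^{-p}).\end{aligned} \tag{16}$$

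**Closing the bound.** Suppose first that $\lambda\le\lambda_t:=1/(16Qt)$. Multiplying (16) by $\lambda$ gives at most $E/16+Qbt^p$. Since $p\ge1/2$, we also have

$$\Gamma(s,\lambda)\le\Gamma(0,\lambda)+\Delta s^p\le\Gamma(0,\lambda)+E/4.$$

Together with (10) and (15), these bounds give

$$\Gamma(t,\lambda)-\Gamma(0,\lambda)\le\Big(\frac1{16}+\frac14+\frac1{16}+\frac14\Big)E+Qbt^p=\Big(\frac58\Delta+Qb\Big)t^p.$$

If $\lambda>\lambda_t$, use this conclusion and (9) at $\lambda_t$:

$$\Gamma(t,\lambda)-\Gamma(0,\lambda)\le\Gamma(t,\lambda_t)\le\Big(\frac58\Delta+17Qb\Big)t^p.$$

Taking the supremum over $t$ and $\lambda$ yields $\Delta\le\frac58\Delta+17Qb$. Since $\Delta$ is finite, $\Delta\le46Qb$.

For every $U,t,\lambda$ we now have

$$\psi_U(t)\le\lambda c(U)+b\lambda^{-p}+46Qb\,t^p.$$

Choose $\lambda=\|M\|c(U)^{\theta-1}$, or let $\lambda\to\infty$ if $c(U)=0$. Since $p(1-\theta)=\theta$, this proves (7) with $C_0=46Q\le\exp(O(\varepsilon^{-2}))$. ∎

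### C.3 Proof of Lemma 8

**Rule 1.** Put $a=t\|M\|$ and $c=c(U)$. The chain rule and (7) give

$$I(U;M^t)\le\sum_{j<t}\psi_U(j)\le2ac^\theta+C_0a^{1+p}.$$

If $c\ge a^{1+p}$, then $a^p\le c^\theta$, and the bound is at most $2C_0ac^\theta$. Otherwise $I(U;M^t)\le c\le ac^\theta$.

**Rule 2.** If either norm vanishes, that observation is independent of $X$ and $I(B;Z)=0$. Otherwise put $\alpha=\|Z\|/(\|B\|+\|Z\|)$. Let $M$ be the tagged mixture of $B$ and $Z$ with weights $\alpha$ and $1-\alpha$. Then

$$\|M\|\le2\alpha\|B\|=2(1-\alpha)\|Z\|.$$

Take $t=\lceil1/\alpha\rceil\le2/\alpha$. The block $M^t$ contains a copy of $B$ with probability at least $1/2$. Conditioning on the tags and using (7) with constant $U$,

$$\frac{1-\alpha}2\,I(B;Z)\le I(M;M^t)\le C_0\|M\|(t\|M\|)^p\le8C_0(1-\alpha)\|Z\|\|B\|^p.$$

**Rule 3.** We may assume $\kappa\le1$, since (5) always holds with $\kappa=1$. Let $U$ be an observation of $X$ with $c=I(U;X)$, and regard it as an observation of $Y$. If $V$ observes $Y$ and $w=I(V;Y)$, then

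$$I(U;V)\le\min\{c,\ w,\ 2\kappa\max(c,w)\}.$$

For $w\ge c$ this is at most $c^{1-\theta}(2\kappa w)^\theta$. For $w<c$ it is at most $w^\theta(2\kappa c)^{1-\theta}$. Since $\theta\le1/2$, we obtain $\|U\|_Y\le2\kappa^\theta c^{1-\theta}$. Rule 2, applied to observations of $Y$, now gives

$$I(U;Z)\le16C_0\big(2\kappa^\theta c^{1-\theta}\big)^p\|Z\|_Y\le32C_0\kappa^{\theta p}c^\theta\|Z\|_Y.$$

Take the supremum over $U$. ∎

## D ANALYSIS OF THE CONSTRUCTION

### D.1 Proof of Lemma 4

By Lemma 3, it suffices to prove non-reconstruction on each single-relation tree. We do so with all marks revealed.

**The link alone.** At degree $K'$, every offspring mean is at most $\bar\gamma K'$. An edge marked by the constant kernel makes its child independent of its parent. The expected number of length-$r$ paths from the root that avoid such edges is at most $(\eta\bar\gamma K')^r=2^{-r}$. Hence $I(\sigma_o;Z_r)\le2^{-r}H(\sigma_o)$.

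**Known subspaces in the cascade.** At degree $K$, every offspring mean is at most $h$. Define spaces of row vectors $\mathcal B_l(v)\subseteq\mathbb F_q^{N^l}$. At depth $r$ they are the full spaces. At smaller depths,

$$\mathcal B_l(v)=\sum_{w\text{ lower child}}\mathcal B_{l-1}(w)\,g_l^{vw}+\sum_{w\text{ upper child}}\{u:\ u\,g_{l+1}^{vw}\in\mathcal B_{l+1}(w)\}. \tag{17}$$

Terms with indices outside $\{0,\dots,L\}$ are omitted.

We claim that the likelihood of the boundary labels below $v$, as a function of $x(v)$, is proportional to the indicator that $ux_l(v)$ has a prescribed value for every $l$ and every $u\in\mathcal B_l(v)$. This follows by induction from the boundary.

- For a lower child, substitute $x_{l-1}(w)=g_lx_l(v)$. Its independent top matrix contributes a constant.
- For an upper child, $x_{l+1}(w)$ is uniform subject to $g_{l+1}x_{l+1}(w)=x_l(v)$. The probability of meeting its prescribed values is constant when the two linear systems are consistent, and zero otherwise. Consistency prescribes $ux_l(v)$ exactly for those $u$ with $ug_{l+1}\in\mathcal B_{l+1}(w)$. Its independent bottom matrix contributes a constant.

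Multiplying over the children gives (17). In particular, the boundary is uninformative whenever all the spaces $\mathcal B_l(o)$ vanish.

**Extinction.** Put $s_l(v)=N^{-l}\dim\mathcal B_l(v)$. An upper child contributes to (17) only if $\mathcal B_{l+1}(w)$ meets the row space of $g_{l+1}^{vw}$ nontrivially. This row space is uniform and independent of $\mathcal B_{l+1}(w)$. Given $s=s_{l+1}(w)$, the probability of a nontrivial intersection is at most $2s^h$:

- If $s=0$, the probability is zero.
- If $0<s<1-1/N$, a union bound over vectors gives $q^{sN^{l+1}+N^l-N^{l+1}}\le1/q\le N^{-Lh}\le s^h$.
- If $s\ge1-1/N$, then $2s^h\ge2(1-h/N)\ge1$.

Suppose $v$ has $j\ge1$ children and no upper child contributes. Then $s_l(v)\le N^{-1}\sum_ws_{l-1}(w)$, so by convexity

$$s_l(v)^h\le N^{-h}j^{h-1}\sum_ws_{l-1}(w)^h.$$

The inequality $j^h\le(h/e)^he^j$ gives $\mathbb Ej^h\le(3h)^h$ for a Poisson variable of mean at most $h$. Thus $N^{-h}\mathbb Ej^h\le32^{-h}\le1/(32h)$.

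Let $a_{r,l}$ be the maximum, over root types, of $\mathbb Es_l(o)^h$ with the boundary at depth $r$. We have shown that

$$a_{r+1,l}\le\frac{a_{r,l-1}}{32h}+2h\,a_{r,l+1},\qquad a_{r,-1}=a_{r,L+1}=0.$$

Consequently $\sum_l(8h)^la_{r,l}$ at least halves at each step. Every nonzero $s_l$ is at least $N^{-L}$, so all the root spaces vanish with probability tending to one. ∎

### D.2 Proof of Lemma 5

**Rows determined from the bottom.** Using the marked cascade edges, all of which lie in $\mathcal E_1$, define

$$\mathcal P_0(v)=\mathbb F_q,\qquad \mathcal P_l(v)=\sum_{w\text{ lower neighbor of }v}\mathcal P_{l-1}(w)\,g_l^{vw}.$$

By induction, $(G_{\mathcal E_1},S)$ determines $ux_l(v)$ for every $u\in\mathcal P_l(v)$. Call $v$ *$l$-good* if $\dim\mathcal P_l(v)\ge k^l$.

We claim that a tree root of any type occurring in the cascade is $l$-good with probability at least $1/2$. This is clear for $l=0$. For a lower child $w$, the space $\mathcal P_{l-1}(w)$ depends only on the subtree below $w$. By induction and (4), the number of $(l-1)$-good lower children is therefore Poisson with mean at least $d/(4\bar\gamma)\ge4k$. Chebyshev's inequality shows that it is at least $k$ with probability at least $1-4/(9k)\ge3/4$.

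Choose $k$ such children and a $k^{l-1}$-dimensional subspace of each $\mathcal P_{l-1}(w)$, without inspecting the matrices $g_l^{vw}$. The images of these subspaces are independent uniform subspaces of $\mathbb F_q^{N^l}$. Their sum is direct with at least the probability that $k^l\le N^l$ independent uniform vectors are linearly independent. That probability is at least $1-1/(q-1)\ge3/4$. Since $9/16\ge1/2$, the claim follows.

**Ready vertices.** Call an item *ready* if it is $L$-good. When the link is $F$, call a feature *ready* if an edge of $\mathcal E_1$ marked $=$ joins it to a ready item. In the local limit, the number of such edges is Poisson with mean at least $\frac{d_F}{2\gamma}\cdot\frac\eta2\cdot\frac12$. Each endpoint of a pair in $\mathcal E_2$ is thus ready with limiting probability at least

$$\beta=\min\{1/2,\ 1-e^{-\eta d'/(8\gamma)}\}.$$

For each ready vertex $v$, choose from its marked neighborhood a $k^L\times N^L$ matrix $R_v$ of full row rank such that $(G_{\mathcal E_1},S)$ determines $R_vx_L(v)$.

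**The consistency event.** For $e=vw\in\mathcal E_2$, let $\mathcal C_e$ be the event that both endpoints are ready and

$$\big(R_vx_L(v)\big)R_w^\top=R_v\big(R_wx_L(w)\big)^\top. \tag{18}$$

This event is determined by $(G_{\mathcal E_1},S)$. In the local limit, the two marked neighborhoods and the two root labels are mutually independent. Given the neighborhoods, $R_v(x_L(v)-x_L(w)^\top)R_w^\top$ is then a uniform $k^L\times k^L$ matrix over $\mathbb F_q^D$. Hence

$$\mathbb P(\mathcal C_e)\le q^{-Dk^{2L}}+o(1).$$

Conditioning on $G_e=1$ weights the law of $(\xi,G_{\mathcal E_1},S)$ by $W_{\rm link}(\xi_v,\xi_w)$. Equation (18) holds whenever $W_\top(\xi_v,\xi_w)>0$. The same independence therefore gives

$$\mathbb P(\mathcal C_e\mid G_e=1)\ge\tfrac\eta2\,\mathbb E\big[W_\top(\xi_v,\xi_w)\mathbf 1\{v,w\text{ ready}\}\big]\ge\tfrac\eta2\beta^2-o(1).$$

Keep only the term $G_e=1$ in the mutual information and apply data processing to the indicator of $\mathcal C_e$:

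$$I(G_e;G_{\mathcal E_1},S)\ge\rho_e\Big(\mathbb P(\mathcal C_e\mid G_e=1)\log\frac1{\mathbb P(\mathcal C_e)}-\log2\Big).$$

The two preceding estimates give the stated bound. It is uniform in $e$ because the pairs in $\mathcal E_2$ are equivalent under relabeling of the vertices. ∎
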